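\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}
\newcommand{\IT}{\mathsf{IT}}
\newcommand{\Sym}{\mathsf{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hu}{\hat u}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Limits of Rounding for Semidefinite Programs\\ in the Asymmetric Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the rounding of semidefinite programs (SDPs) in the stochastic block model with two equal-sized communities and logarithmic degrees. Gaudio and Prongpaophan showed that, for some parameters with unequal community densities, the planted matrix does not solve the SDP of Hajek, Wu, and Xu although exact recovery is possible. They left open whether rounding the optimizer recovers the labels. We rule out two broad classes of roundings at every asymmetric parameter where the SDP is not tight, assuming only that the average intra-community density exceeds the inter-community density. First, no hyperplane separates the two communities in the Gram decomposition of any optimal solution. Second, every rounding map, however complex, mislabels polynomially many vertices on some feasible matrix within entrywise distance $n^{-c}$ of the optimizer. The second result also holds at every level of the sum-of-squares hierarchy for minimum bisection. At small constant tolerance, we determine the optimal number of errors up to a constant factor.
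\end{abstract}

\section{Introduction}

In the Stochastic Block Model (SBM) \cite{HLL}, the vertices of a random graph belong to hidden communities, and the probability of an edge depends on the communities of its endpoints. Exact recovery asks for the whole partition. Its information-theoretic (IT) threshold was found for two symmetric communities in \cite{ABH,MNS}, and in general by Abbe and Sandon \cite{AS}. We refer to \cite{Abbe} for a survey.

Semidefinite programming reaches this threshold in several models. For two symmetric communities, this was conjectured in \cite{ABH} and proved by Hajek, Wu, and Xu \cite{HWX} and by Bandeira \cite{Ban}. Extensions to unequal sizes and more communities appear in \cite{HWXb,PW}. Gaudio and Prongpaophan \cite{GP} examined the program of \cite{HWX}, which they call sym-SDP, when the two communities have different densities. Their main theorem states that, for some IT-feasible parameters, the planted matrix is not optimal. As they point out, such a statement leaves room for success after rounding. This raises the following question:
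\begin{center}
\emph{When sym-SDP is not tight, can its solution still be rounded to the true labels?}
\end{center}

In this paper, we give a negative answer for all linear roundings, and for all roundings that tolerate a polynomially small perturbation of their input. The reason is that the optimizer places polynomially many vertices almost exactly at the center of the wrong community. We prove this for every permutation-invariant strengthening of sym-SDP at once. The number of errors is governed by an explicit exponent $\Sym$, which is strictly smaller than the IT exponent whenever the two densities differ.

\subsection{Further related work}

Amini and Levina \cite{AL} gave sufficient conditions for tightness of a balanced SDP with unequal densities. Earlier results on rounding non-tight solutions are mostly positive. Fei and Chen \cite{FC} showed that in the symmetric binary model the SDP attains the Bayes error exponent. Guo, Fang, and Lu \cite{GFL} found the exponent of the matrix error in the symmetric model with logarithmically many communities. They also recover the labels beyond tightness, using a refinement step that reads the graph again. Our Lemma \ref{lem:energy} follows these two papers. It uses the planted dual certificate to bound the error as in \cite{FC}, and it treats the scattered low-margin vertices separately as in \cite{GFL}. An aggregate error bound cannot exclude rounding, so our main task is to locate individual Gram vectors.

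For eigenvectors, entrywise estimates were developed by Abbe, Fan, Wang, and Zhong \cite{AFWZ}. Dhara, Gaudio, Mossel, and Sandon \cite{DGMS} proved impossibility results for thresholding linear combinations of eigenvectors in censored models, and Theorem \ref{thm:main}(a) is an analogue for the SDP optimizer. Our exchange argument applies the vertex swap of \cite{ABH,GP} at the unknown optimizer instead of the planted labeling. The exponential weights in Lemma \ref{lem:decay} are the method of Combes and Thomas \cite{CT}.

\paragraph*{Notation} We write $A$ for the adjacency matrix of the graph $G$, $\dist$ for its graph distance, and $L=\log n$. The symbols $\mathbf I,\mathbf J,\mathbf 1$ denote the identity matrix, the all-ones matrix, and the all-ones vector. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_\infty$ is the largest absolute entry, and $x_+=\max(x,0)$. A permutation $\pi$ of $[n]$ acts on vectors by permuting entries, and on matrices by permuting rows and columns together. We call $\pi Y$ a \emph{relabeling} of $Y$. Implied constants may depend on the model parameters and on other quantities declared fixed. We abbreviate ``with probability $1-o(1)$'' to whp.

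\paragraph*{Organization} Section \ref{sec:model} defines the model and states the results. Section \ref{sec:proof} proves them. Section \ref{sec:discussion} examines the role of the tolerance and records what remains open.

\section{Model and Main Results}\label{sec:model}

Fix $\alpha_1,\alpha_2,\beta>0$ and let $n$ be even. Draw $\sigma^\star\in\{\pm1\}^n$ uniformly subject to $\mathbf 1^\top\sigma^\star=0$. Let $C_1$ and $C_2$ be the vertices labeled $+1$ and $-1$. Edges appear independently, with probability $p_r=\alpha_rL/n$ inside $C_r$ and $q=\beta L/n$ across. By \cite{AS}, exact recovery is possible if $\IT>1$ and impossible if $\IT<1$, where
\begin{equation}\label{eq:it}
\IT=\max_{\lambda\in[0,1]}\tfrac12\left[\lambda\alpha_1+(1-\lambda)\alpha_2+\beta-\alpha_1^\lambda\beta^{1-\lambda}-\beta^\lambda\alpha_2^{1-\lambda}\right].
\end{equation}
The program sym-SDP is
\begin{equation}\label{eq:sdp}
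\max_{Y\in\cE}\ \ip AY,\qquad \cE=\{Y\succeq0:\ Y_{ii}=1\text{ for all }i,\ \ip{\mathbf J}{Y}=0\}.
\end{equation}
Each $Y\in\cE$ has \emph{Gram vectors}: unit vectors $v_1,\dots,v_n$ with $Y_{ij}=\ip{v_i}{v_j}$ and $\sum_iv_i=0$. The planted matrix is $X^\star=\sigma^\star\sigma^{\star\top}$.

For $r=1,2$, define
\begin{equation}\label{eq:rate}
I_r(t)=\max_{\theta\ge0}\left\{\tfrac{\alpha_r}2(1-e^{-\theta})+\tfrac\beta2(1-e^\theta)-\theta t\right\},
\qquad
\Sym=\max_{t\in\mathbb R}\min\{I_1(t),I_2(-t)\}.
\end{equation}
The function $I_r$ is continuous and vanishes for $t\ge(\alpha_r-\beta)/2$. For smaller $t$ it is strictly decreasing and equals
\[
\frac{\alpha_r+\beta}2-\sqrt{t^2+\alpha_r\beta}+t\log\frac{t+\sqrt{t^2+\alpha_r\beta}}{\alpha_r}.
\]
Hence $\Sym>0$ exactly when $\alpha_1+\alpha_2>2\beta$. In that case there is a unique $t^\star$ with $I_1(t^\star)=I_2(-t^\star)=\Sym$. We set
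\[
N=n^{1-\Sym}/\sqrt{\log n}.
\]

Most of our arguments need only a weak form of optimality.

\begin{definition}[Swap optimum and solver]
A matrix $Y\in\cE$ is a \emph{swap optimum} if $\ip AY\ge\ip A{X^\star}-1$ and $\ip A{\pi Y}\le\ip AY$ for every transposition $\pi$. A \emph{solver} is a possibly randomized rule that maps $G$ to a swap optimum $\hat Y$, such that $(\pi\sigma^\star,\pi\hat Y)$ has the law of $(\sigma^\star,\hat Y)$ for every permutation $\pi$.
\end{definition}

Let $\mathcal K\subseteq\cE$ be closed under relabeling and contain $\sigma\sigma^\top$ for every balanced sign vector $\sigma$. Then every maximizer of $\ip AY$ over $\mathcal K$ is a swap optimum. This covers sym-SDP, its versions with triangle inequalities or rank constraints, the second-moment matrices at every level of the sum-of-squares hierarchy, and minimum bisection itself. The condition on the law holds if the maximizer is unique. In general it is ensured by shuffling the vertex names before solving.

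A \emph{rounding} is any map $\cR:\cE\to\{\pm1\}^n$. It may depend on $n$, the parameters, and the solver, and it need not be efficient. Its number of errors on $Y$ is the Hamming distance from $\cR(Y)$ to $\{\sigma^\star,-\sigma^\star\}$. Let $\loss_\eta(\cR)$ be the largest number of errors over all relabelings $Y$ of $\hat Y$ with $\|Y-\hat Y\|_\infty\le\eta$. These matrices are feasible for the same program as $\hat Y$. Allowing other perturbations could only increase the loss.

\begin{theorem}\label{thm:main}
Suppose that $0<\Sym<1$.
\begin{enumerate}
\item[(a)] If $\alpha_1\ne\alpha_2$, then whp, for every optimal solution of \eqref{eq:sdp}, the convex hulls of $\{v_i:i\in C_1\}$ and $\{v_i:i\in C_2\}$ intersect.
\item[(b)] For every $\varepsilon>0$ there is $c>0$ such that, for every solver and every rounding $\cR$, whp
\[
\loss_{n^{-c}}(\cR)\ge n^{1-\Sym-\varepsilon}.
\]
\item[(c)] For every fixed $\eta>0$, every solver, and every rounding $\cR$, whp $\loss_\eta(\cR)=\Omega(N)$. If $\eta$ is small enough, this order is attained: whp, taking the signs of the leading eigenvector makes $\Theta(N)$ errors on every $Y\in\cE$ with $\|Y-\hat Y\|_\infty\le\eta$.
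\end{enumerate}
\end{theorem}

Part (a) concerns the exact optimizer. It says that no vector in its column space can be thresholded to give $\sigma^\star$, even if the vector and the threshold are chosen with knowledge of $G$ and $\sigma^\star$. This excludes hyperplane rounding \cite{GW} with any number of trials, and every linear combination of eigenvectors with nonzero eigenvalues. It also excludes Euclidean $2$-means on the rows or on the Gram vectors.

All three parts rest on the following description of the Gram vectors.

\begin{theorem}\label{thm:structure}
Suppose that $0<\Sym<1$, and fix $\varepsilon,\eta\in(0,1)$. There is $c\in(0,\Sym/2)$ such that whp every swap optimum admits a unit vector $\hu$ with the following properties:
\begin{enumerate}
\item[(i)] $\sum_i\|v_i-\sigma^\star_i\hu\|^2=O(N)$;
\item[(ii)] each community has at least $n^{1-\Sym-\varepsilon}$ vertices with $\|v_i+\sigma_i^\star\hu\|\le n^{-c}$;
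\item[(iii)] each community has $\Omega(N)$ vertices with $\|v_i+\sigma_i^\star\hu\|\le\eta$.
\end{enumerate}
\end{theorem}

The next statement compares our range of parameters with the IT threshold, and shows that the hypothesis $\Sym<1$ cannot be weakened.

\begin{proposition}\label{prop:range}
(a) If $\alpha_1\ne\alpha_2$, then $\Sym<\IT$. (b) If $\Sym\ge1$, then whp $X^\star$ is the unique optimal solution of \eqref{eq:sdp}.
\end{proposition}

Both $\Sym$ and $\IT$ are homogeneous of degree one in $(\alpha_1,\alpha_2,\beta)$. So \emph{every} ray with $\alpha_1\neq\alpha_2$ and $\alpha_1+\alpha_2>2\beta$ contains an interval on which $0<\Sym<1<\IT$. For example, $(26,9,9)$ has $\IT>1.1$ and $\Sym\approx0.71$. The Gram vectors of $X^\star$ are separable, so Theorem \ref{thm:main}(a) implies \cite[Theorem 1]{GP}.

The gap can be extreme. At $(3+\zeta,1,2)$ with $\zeta\downarrow0$, we have $\Sym\to0$ while $\IT$ stays bounded away from zero. After rescaling, we obtain models with arbitrarily large $\IT$ in which Theorem \ref{thm:main}(b) forces $n^{0.99}$ errors.

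\section{Proof of Theorems \ref{thm:main} and \ref{thm:structure}}\label{sec:proof}

\subsection{Proof Overview}

Write $\sigma=\sigma^\star$ and $h=A\sigma$. In the language of \cite{GP}, $h_i/L$ is the inner product of the degree profile of $i$ with $(1,-1)$. The level $t^\star L$ is the one that the two communities cross about equally often, which is what the balance constraint requires.

\begin{definition}[Margin]
The margin of vertex $i$ is $g_i=\sigma_i(h_i-t^\star L)$.
\end{definition}

We first show that the total squared displacement of the Gram vectors is $O(N)$, the order of the number of negative margins. Far more than $N$ vertices have a positive margin that is small compared with $L$. Each community therefore contains such a vertex that has barely moved, which we call a \emph{pivot}.

Exchanging a vertex $i$ with a pivot cannot improve the objective. When $|g_i|$ is large, this forces $v_i$ toward the side indicated by the sign of $h_i-t^\star L$, up to an error driven by the neighbors of $i$. We show that this error decays geometrically with the distance from the vertices with small $|g_i|$. Most vertices with a very negative margin are far from those vertices, so they lie at the wrong center. This gives Theorem \ref{thm:structure}.

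Permuting the vertices near one center barely changes the matrix, which leads to Theorem \ref{thm:main}(b,c). For part (a), a separating functional would need a very large component orthogonal to the axis between the centers. The dual equations spread this component, with its sign, into both communities. This contradicts separation.

\subsection{Main Proof}

We condition on $\sigma$, except in the proof of Theorem \ref{thm:main}(b,c), and take $n$ large. The four lemmas below are proved in Section \ref{sec:helpers}. The first counts vertices with a given margin.

\begin{lemma}\label{lem:count}
Fix $r\in\{1,2\}$ and $t<(\alpha_r-\beta)/2$. Let $\theta>0$ attain $I_r(t)$, and put $N_t=n^{1-I_r(t)}/\sqrt L$.
\begin{enumerate}
\item[(i)] Let $X,X'$ be independent binomials, each with $n/2-O(L)$ trials, with success probabilities $p_r,q$. For fixed $x$, we have $\mathbb P(X-X'\le tL+x)=O(N_t/n)$.
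\item[(ii)] Suppose that $I_r(t)<1$. There is $c_0>0$ such that for every fixed $x\in\mathbb R$, whp
\[
\#\{i\in C_r:\sigma_ih_i\le tL+x\}\ge c_0e^{\theta x}N_t,\qquad
\sum_{i\in C_r}(tL+x-\sigma_ih_i)_+=O(N_t).
\]
\end{enumerate}
\end{lemma}

Assume that $\Sym>0$. Put $t_1=t^\star$ and $t_2=-t^\star$, so that $g_i=\sigma_ih_i-t_rL$ on $C_r$. Fix $\delta>0$ so small that $I_r(t_r+2\delta)\ge7\Sym/8$ for $r=1,2$. If $t^\star\neq0$, we also require $\delta<|t^\star|/2$. If $\Sym<1$, we also require
\begin{equation}\label{eq:delta}
I_r(t_r-2\delta)<\min\{1,\ 5\Sym/4,\ \Sym+\varepsilon\},\qquad r=1,2.
\end{equation}
Next, fix $\gamma\in(0,\Sym/4]$ with $I_r(t_r+\delta/2)<\Sym-3\gamma$ for $r=1,2$. Define
\[
B=\{i:g_i\le\delta L\},\qquad M=\{i:|g_i|\le\delta L\}\subseteq B,\qquad R=\left\lfloor\frac{\Sym L}{8\log L}\right\rfloor.
\]
Let $\bar A$ be the block-constant matrix with entries $p_1,p_2,q$, diagonal included. Call a vertex \emph{lopsided} if it has fewer than two neighbors in one of the communities.

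\begin{lemma}\label{lem:graph}
There is a constant $K$ such that the following hold whp.
\begin{enumerate}
\item[(G1)] All degrees are $O(L)$, and $\|A-\bar A\|=O(\sqrt L)$.
\item[(G2)] $|B|\le n^{1-7\Sym/8}$, and every ball of radius $R$ contains at most $K$ vertices of $B$.
\item[(G3)] At most $n^{1-5\Sym/4}$ vertices of $B$ are within distance $R$ of another vertex of $B$.
\item[(G4)] Every ball of radius $6$ spans at most one cycle and contains at most $K$ lopsided vertices.
\end{enumerate}
\end{lemma}

The other two lemmas are deterministic consequences of (G1)--(G4). For $Y\in\cE$, let
\[
u=\frac1n\sum_i\sigma_iv_i,\qquad \err(Y)=\frac1n\sum_{i,j}|Y_{ij}-X^\star_{ij}|=n(1-\|u\|^2).
\]

\begin{lemma}\label{lem:energy}
There is a constant $\kappa\ge1$ such that, under (G1)--(G4), every $Y\in\cE$ satisfies
\[
\ip A{Y-X^\star}+\err(Y)\le4\sum_i(\kappa-g_i)_+.
\]
\end{lemma}

\begin{lemma}\label{lem:decay}
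Assume (G1)--(G4). Let $y\in[0,2]^n$ satisfy $\|y\|^2\le n^{1-3\gamma}$ and
\begin{equation}\label{eq:recursion}
y_i\le n^{-\gamma}+\frac{12}{\delta L}(Ay)_i\qquad\text{for all }i\notin M.
\end{equation}
Put $a_k=\max\{y_i:\dist(i,M)\ge k\}$. Then $a_R\le n^{-\gamma/5}$, and $a_k=O(L^{-k})$ for $k=1,2,3$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
We work under (G1)--(G4) and finitely many events from Lemma \ref{lem:count}(ii). None of these depends on the swap optimum $Y$.

\emph{Part (i).} Lemma \ref{lem:count}(ii) at $t=t_r$ gives $\sum_i(\kappa-g_i)_+=O(N)$. Hence $\err(Y)=O(N)$ by Lemma \ref{lem:energy}, and $\|u\|=1-o(1)$. With $\hu=u/\|u\|$,
\[
\sum_i\|v_i-\sigma_i\hu\|^2=2n(1-\|u\|)\le2\err(Y)=O(N).
\]

\emph{Pivots.} Let $s_i=\sigma_i$ if $g_i>0$ and $s_i=-\sigma_i$ otherwise, so that $s_i(h_i-t^\star L)=|g_i|$. Define
\[
y_i=\|v_i-s_i\hu\|,\qquad m_i=\ip{v_i}{\hu},\qquad F_i=\sum_lA_{il}v_l.
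\]
Only $O(N)$ vertices have $g_i\le0$, and they lie in $B$. Thus $\|y\|^2=O(N)$, and by (G2),
\begin{equation}\label{eq:field}
\|F_i-(As)_i\hu\|\le(Ay)_i,\qquad |(As)_i-h_i|\le2K.
\end{equation}
By Lemma \ref{lem:count}(ii) at $t=t_r+\delta/2$, each community has at least $n^{1-\Sym+3\gamma}$ vertices with $0<g_j\le\delta L/2$. Also $\|y+Ay\|^2=O(L^2N)$ by (G1). So each community contains a vertex $j$, its pivot, with
\begin{equation}\label{eq:pivot}
0<g_j\le\delta L/2,\qquad s_j=\sigma_j,\qquad y_j+(Ay)_j\le n^{-\gamma}.
\end{equation}

\emph{Exchange with a pivot.} Transposing $i$ and $j$ changes the objective by $-2\ip{F_i-F_j}{v_i-v_j}-2A_{ij}\|v_i-v_j\|^2$. Therefore
\begin{equation}\label{eq:swap}
\ip{F_i-F_j}{v_i-v_j}+A_{ij}\|v_i-v_j\|^2\ge0\qquad\text{for all }i,j.
\end{equation}
Take $i\notin M$, and let $j$ be the pivot with $s_j=s_i$. Put $\Sigma=(Ay)_i+(Ay)_j$ and
\[
\Delta=s_i\big((As)_i-(As)_j\big)\ge|g_i|-|g_j|-4K\ge\delta L/3.
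\]
We have $\ip{s_i\hu}{v_i-v_j}=(y_j^2-y_i^2)/2$ and $\|v_i-v_j\|\le y_i+y_j$. Moreover, $A_{ij}(y_i+y_j)\le\Sigma$. So \eqref{eq:field} and \eqref{eq:swap} give
\[
\tfrac\Delta2(y_i^2-y_j^2)\le2\Sigma\,(y_i+y_j),\qquad\text{hence}\qquad y_i\le y_j+4\Sigma/\Delta.
\]
Together with \eqref{eq:pivot}, this proves \eqref{eq:recursion}. Thus Lemma \ref{lem:decay} applies to $y$.

\emph{Part (ii).} By Lemma \ref{lem:count}(ii), $C_r$ has at least $n^{1-I_r(t_r-2\delta)-o(1)}$ vertices with $g_i\le-2\delta L$. They lie in $B\setminus M$ and have $s_i=-\sigma_i$. By \eqref{eq:delta} and (G3), at least $n^{1-\Sym-\varepsilon}$ of them are at distance more than $R$ from $M$. For these, $\|v_i+\sigma_i\hu\|=y_i\le n^{-\gamma/5}$. We take $c=\gamma/5$.

\emph{Part (iii).} By (G1), (G2), and $a_1=O(1/L)$, we have $(Ay)_i=O(1)$ for every $i$. So \eqref{eq:field} improves to
\begin{equation}\label{eq:field2}
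\|F_i-h_i\hu\|=O(1)\qquad\text{for all }i.
\end{equation}
By \eqref{eq:swap}, there is then a constant $\kappa_1>0$ with $(h_j-h_i)(m_i-m_j)\le\kappa_1$ for all $i,j$.

By (i), only $O(N)$ vertices of $C_2$ have $\|v_j+\hu\|>\eta/2$. For a large enough constant $x$, Lemma \ref{lem:count}(ii) provides more than this many vertices of $C_2$ with $g_j\le x$. Hence some $j$ has $h_j\ge t^\star L-x$ and $1+m_j\le\eta^2/8$. The same lemma provides $\Omega(N)$ vertices $i\in C_1$ with $h_i\le t^\star L-x-4\kappa_1/\eta^2$. Each has $m_i\le m_j+\eta^2/4$, so $\|v_i+\hu\|^2=2(1+m_i)\le\eta^2$. The argument for $C_2$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $Y$ be optimal for \eqref{eq:sdp}. We keep the notation and the events of the previous proof.

\emph{Dual variables.} Let $P=\mathbf I-\mathbf J/n$. The set $\cE$ consists of the positive semidefinite operators on $\mathbf 1^\perp$ with unit diagonal. In that cone, $\frac n{n-1}P$ is strictly feasible. Strong duality gives a diagonal matrix $D=\mathrm{diag}(D_i)$ with $P(D-A)P\succeq0$ and $P(D-A)Y=0$. Consequently, for some vector $\mu$,
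\begin{equation}\label{eq:kkt}
D_iv_i=F_i-\mu\qquad\text{for all }i.
\end{equation}
Also $\tr D=\ip AY\le\ip A{\mathbf J}$. The $i$th diagonal entry of $P(D-A)P$ is therefore at most $D_i(1-2/n)+2\deg(i)/n$. This forces $D_i\ge-1$.

Let $j\in C_1$ and $j'\in C_2$ be the pivots. By \eqref{eq:field2} and \eqref{eq:kkt},
\[
D_jm_j-D_{j'}m_{j'}=g_j+g_{j'}+O(1).
\]
Here $m_j$ and $-m_{j'}$ are $1-O(n^{-2\gamma})$, and $D_j,D_{j'}\ge-1$. So both multipliers are $O(L)$, and $g_j-D_j=D_{j'}-g_{j'}+O(1)$. By \eqref{eq:pivot}, it follows that $|g_j-D_j|\le\delta L/2+O(1)$. Since $\mu=F_j-D_jv_j$, we get $\|\mu-t^\star L\hu\|\le\delta L/2+O(1)$. Thus $|D_i|=\|F_i-\mu\|$ is within $\delta L/2+O(1)$ of $|g_i|$, and
\begin{equation}\label{eq:D}
-1\le D_i\le O(L)\ \text{ for all }i,\qquad D_i\ge\delta L/3\ \text{ for }i\notin M.
\end{equation}

\emph{A separating functional must be large.} Suppose that the two convex hulls are disjoint. Then there are $a,b\in\mathbb R$ and $\xi\perp\hu$ such that, with $\phi_i=\ip\xi{v_i}$,
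\[
\sigma_i(am_i+\phi_i-b)>0\qquad\text{for all }i.
\]
The Gram vectors average to $u$ on $C_1$ and to $-u$ on $C_2$. Hence $\phi$ sums to zero on each community, and $a\|u\|>|b|$. Rescale so that $a=1$. Then $|b|<1$, and
\begin{equation}\label{eq:onesided}
\sigma_i\phi_i>-2\qquad\text{for all }i.
\end{equation}
The proof of Theorem \ref{thm:structure}(ii) gives $o\in C_1$ and $o'\in C_2$, at distance more than $R$ from $M$, with $m_o=-1+o(1)$ and $m_{o'}=1-o(1)$. Separation requires $\phi_o-\phi_{o'}>m_{o'}-m_o\ge1$. In particular, $T=\|\phi\|_\infty$ is positive.

Taking the inner product of \eqref{eq:kkt} with $\xi$ gives
\begin{equation}\label{eq:linear}
D_i\phi_i=(A\phi)_i-\nu,\qquad \nu=\ip\xi\mu.
\end{equation}
Since $\mathbf 1^\top\phi=0$ and $\bar A\phi=0$, we have $\sum_iD_i\phi_i^2=\phi^\top(A-\bar A)\phi=O(\sqrt L)\|\phi\|^2$. By \eqref{eq:D}, at least half of $\|\phi\|^2$ comes from $M$. Therefore
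\[
\|\phi\|^2\le2n^{1-7\Sym/8}T^2,\qquad |\nu|=\frac{\|(A-D)\phi\|}{\sqrt n}\le n^{-\gamma}T.
\]
By \eqref{eq:D} and \eqref{eq:linear}, Lemma \ref{lem:decay} now applies to the vector $(|\phi_i|/T)_i$. Using it at $o$ and $o'$ for the first bound, we obtain
\begin{equation}\label{eq:phi}
T\ge\tfrac12n^{\gamma/5},\qquad |\phi_i|=O(TL^{-k})\ \text{ if }\dist(i,M)\ge k,\quad k=1,2,3.
\end{equation}

\emph{The large value reaches both communities.} Choose $i_0$ with $|\phi_{i_0}|=T$. By \eqref{eq:onesided} and \eqref{eq:phi}, $i_0\in M$ and $\sigma_{i_0}\phi_{i_0}=T$. Since $I_r(0)=\frac12(\sqrt{\alpha_r}-\sqrt\beta)_+^2$, the assumptions $\Sym>0$ and $\alpha_1\ne\alpha_2$ imply $t^\star\ne0$. So $\deg(i_0)\ge|h_{i_0}|\ge|t^\star|L/2$.

Delete $i_0$ from the graph induced on its ball of radius $6$. By (G4), at least $\deg(i_0)-1$ components remain, and all but at most one are trees joined to $i_0$ by a single edge. At most $2K$ components contain a vertex of $M$ or a lopsided vertex. Choose one of the trees that contains neither. A vertex of this tree at distance $k\le3$ from $i_0$ is at distance exactly $k$ from $M$, because a path of length less than $k$ from it cannot leave the tree.

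Let $i_1$ be the neighbor of $i_0$ in this tree. It is not lopsided, so it has a neighbor $i_2\ne i_0$ with $\sigma_{i_2}=-\sigma_{i_0}$. For $k=1,2$, the neighbors of $i_k$ other than $i_{k-1}$ are at distance $k+1$ from $M$. Hence \eqref{eq:linear} and \eqref{eq:phi} give
\[
D_{i_1}\phi_{i_1}=\phi_{i_0}+O(T/L),\qquad D_{i_2}\phi_{i_2}=\phi_{i_1}+O(T/L^2).
\]
Both multipliers are positive and $O(L)$. Thus $\sigma_{i_0}\phi_{i_1}=\Omega(T/L)$, and then $\sigma_{i_0}\phi_{i_2}=\Omega(T/L^2)$. By \eqref{eq:phi}, $\sigma_{i_2}\phi_{i_2}<-2$ for large $n$. This contradicts \eqref{eq:onesided}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b,c)]
We may assume that $\varepsilon,\eta<1$. For (b), let $\zeta=n^{-c}$ with $c$ from Theorem \ref{thm:structure}, and let $k_0=n^{1-\Sym-\varepsilon}$. For (c), let $\zeta=\eta/4$, and let $k_0=\Omega(N)$ be the bound in Theorem \ref{thm:structure}(iii) for this radius. We show that $\loss_{4\zeta}(\cR)\ge k_0$ whp. Part (b) then follows by decreasing $c$.

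On the event of Theorem \ref{thm:structure}, define from $\hat Y$
\[
Q=\{i:\|v_i+\hu\|\le\zeta\},\qquad k=|Q\cap C_1|.
\]
Then $k_0\le k=O(N)$ and $|Q|\ge n/2-O(N/\zeta^2)\ge n/3$. Let $\tau$ be a uniform permutation of $Q$ that fixes all other vertices. Off this event, let $\tau$ be the identity. Each Gram vector moves by at most $2\zeta$, so $\|\tau\hat Y-\hat Y\|_\infty\le4\zeta$.

Let $\pi$ be an independent uniform permutation of $[n]$. Then $\pi\tau$ is uniform and independent of $(\sigma,\hat Y)$. Hence $(\pi\tau\sigma,\pi\tau\hat Y)$ has the law of $(\sigma,\hat Y)$, and we may compute the loss for this pair instead. The matrix $\pi\hat Y$ is a relabeling of $\pi\tau\hat Y$ within distance $4\zeta$. So if the loss is below $k_0$, the vector $\omega=\pi^{-1}\cR(\pi\hat Y)$ differs from $\tau\sigma$ or $-\tau\sigma$ in fewer than $k_0$ places.

Condition on $(G,\sigma,\hat Y,\pi)$, within the event of Theorem \ref{thm:structure}. Then $\omega$ is fixed, while the restriction of $\tau\sigma$ to $Q$ is uniform among sign vectors with $k$ positive entries. The conditional probability that the loss is below $k_0$ is thus at most
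\[
2\binom{|Q|}k^{-1}\sum_{l<k}\binom{|Q|}l\le2\sum_{l\ge1}\left(\frac k{|Q|-k}\right)^l=O(N/n)=o(1).
\]

It remains to analyze the eigenvector rounding. Comparing with the Frobenius norm gives $\|\hat Y-X^\star\|\le(2n\err(\hat Y))^{1/2}=o(n)$. So $\|Y-\hat Y\|_\infty\le\eta$ implies $\|Y-X^\star\|\le2\eta n$. By the Davis--Kahan theorem, a suitably signed leading unit eigenvector $\psi$ of $Y$ has $\|\psi-\sigma/\sqrt n\|=O(\eta)$. The rows of $Y$ have norm at most $\sqrt n$, so
\[
(Y\psi)_i/\sqrt n=(\hat Y\sigma)_i/n+O(\eta)=\|u\|m_i+O(\eta),
\]
with absolute implied constants. For small $\eta$, the sign of $\psi_i$ therefore equals that of $m_i$ whenever $|m_i|\ge1/2$. Theorem \ref{thm:structure}(i) gives $O(N)$ errors, and Theorem \ref{thm:structure}(iii) gives $\Omega(N)$ errors.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:range}]
(a) Let $f(\lambda)$ be the function maximized in \eqref{eq:it}. It is strictly concave and vanishes at $0$ and $1$. So its maximizer $\lambda$ lies in $(0,1)$ and has $f'(\lambda)=0$. Put $x=\frac12\alpha_1^\lambda\beta^{1-\lambda}$ and $y=\frac12\beta^\lambda\alpha_2^{1-\lambda}$. Let
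\[
H(x,a)=x\log(x/a)-x+a=\max_{\theta\in\mathbb R}\{a(1-e^\theta)+\theta x\},
\]
where the maximum is attained only at $e^\theta=x/a$. Define
\[
J_1=H(x,\alpha_1/2)+H(y,\beta/2),\qquad J_2=H(x,\beta/2)+H(y,\alpha_2/2).
\]
Expanding gives $\lambda J_1+(1-\lambda)J_2=f(\lambda)$ and $J_1-J_2=f'(\lambda)$. Hence $J_1=J_2=\IT$.

The variational formula shows that $I_1(x-y)\le J_1$, with equality only if $4xy=\alpha_1\beta$. Likewise $I_2(y-x)\le J_2$, with equality only if $4xy=\alpha_2\beta$. Since $4xy=\alpha_1^\lambda\alpha_2^{1-\lambda}\beta$, both inequalities are strict. As $I_1$ and $I_2$ are nonincreasing, $\Sym\le\max\{I_1(x-y),I_2(y-x)\}<\IT$.

(b) By Lemma \ref{lem:count}(i), the probability that some vertex has $g_i\le\kappa$ is $O(n^{1-\Sym}/\sqrt L)=o(1)$. If there is no such vertex, Lemma \ref{lem:energy} gives $\ip AY\le\ip A{X^\star}-\err(Y)$ for all $Y\in\cE$.
\end{proof}

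\subsection{Proofs of Helper Lemmas}\label{sec:helpers}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Let $\tilde{\mathbb P}$ be the law tilted by $e^{-\theta(X-X')}$. The binomial moment generating function gives, uniformly in $\ell$,
\[
\mathbb P(X-X'=\ell)=(1+o(1))\,n^{-I_r(t)}e^{\theta(\ell-tL)}\,\tilde{\mathbb P}(X-X'=\ell).
\]
Under $\tilde{\mathbb P}$, the variables are independent binomials with means $\frac{\alpha_r}2e^{-\theta}L+o(1)$ and $\frac\beta2e^\theta L+o(1)$. By optimality of $\theta$, these means differ by $tL+o(1)$. By Stirling's formula, every atom of either binomial is $O(L^{-1/2})$, and atoms within $3\sqrt L$ of the mean are $\Omega(L^{-1/2})$. Convolving, $\tilde{\mathbb P}(X-X'=\ell)$ is $O(L^{-1/2})$ for all $\ell$, and $\Omega(L^{-1/2})$ for $|\ell-tL|\le\sqrt L$. Summing a geometric series proves (i).

For (ii), let $f(z)$ be either $\mathbf 1\{z\le tL+x\}$ or $(tL+x-z)_+$, and put $f_i=f(\sigma_ih_i)$ for $i\in C_r$. The bounds above show that $\mathbb Ef_i$ and $\mathbb Ef_i^2$ are $O(N_t/n)$. For the indicator, the term $\ell=\lfloor tL+x\rfloor$ gives $\sum_i\mathbb Ef_i\ge2c_0e^{\theta x}N_t$ for large $n$, with $c_0$ independent of $x$.

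For $i\ne j$ in $C_r$, the variables $f_i,f_j$ are independent given $A_{ij}$. Write $f^{(a)}=\mathbb E[f_i\mid A_{ij}=a]$. Since $f$ is nonincreasing, $0\le f^{(1)}\le f^{(0)}\le\mathbb Ef_i/(1-p_r)$. Thus
\[
\mathrm{Cov}(f_i,f_j)=p_r(1-p_r)\big(f^{(0)}-f^{(1)}\big)^2=O(p_rN_t^2/n^2).
\]
So $\sum_if_i$ has variance $O(N_t+p_rN_t^2)=o(N_t^2)$. Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:graph}]
The degree bound follows from a Chernoff bound. For the norm we use \cite[Theorem 5.2]{LR}: if edges are independent with probabilities at most $d/n$, and $d=\Omega(\log n)$, then $\|A-\mathbb EA\|=O(\sqrt d)$ whp. As $\|\bar A-\mathbb EA\|=o(1)$, this gives (G1). The bound on $|B|$ follows from Lemma \ref{lem:count}(i) and Markov's inequality.

Fix $k$ and let $\varrho\le R$. Any $k$ vertices in a ball of radius $\varrho$ lie on a subtree of $G$ with $\ell\le k\varrho=o(L)$ edges. By Cayley's formula, the complete graph contains at most $(en)^{\ell+1}$ trees with $\ell$ edges. Each is present in $G$ with probability at most $O(L/n)^\ell$, and has at most $(\ell+1)^k$ choices of $k$ distinct marked vertices.

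Suppose that a marked vertex of $C_r$ lies in $B$. Among its neighbors outside the tree, those in $C_r$ then outnumber the others by at most $(t_r+2\delta)L$. These events are independent of each other and of the edges of the tree. By Lemma \ref{lem:count}(i), each has probability at most $n^{-\chi}$ with $\chi=7\Sym/8$. So the expected number of such marked trees is at most
\begin{equation}\label{eq:trees}
\sum_{\ell\le k\varrho}(en)^{\ell+1}\,O(L/n)^\ell\,(\ell+1)^k\,n^{-k\chi}\le n^{1-k\chi+o(1)}L^{k\varrho}.
\end{equation}
For $\varrho=R$, this is at most $n^{1-3k\Sym/4+o(1)}$. Taking $k>4/(3\Sym)$ proves (G2). Taking $k=2$ and applying Markov's inequality proves (G3).

A lopsided marked vertex has at most one neighbor outside the tree in some community. This has probability at most $n^{-\chi}$ with $\chi=\min(\alpha_1,\alpha_2,\beta)/3$. So \eqref{eq:trees} with $\varrho=6$ and $k>1/\chi$ bounds the number of lopsided vertices in every ball. Finally, a ball of radius $6$ that spans two cycles contains a subgraph with $\ell\le25$ vertices and $\ell+1$ edges. The expected number of such subgraphs is $O(L^{26}/n)$.
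\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:energy}]
Let $z_i=v_i-\sigma_iu$. On each community, $\sum z_i=0$ and $\sum\|z_i\|^2=\err(Y)/2$. Since $\|v_i\|=1$, we have $2\sigma_i\ip{z_i}u=1-\|u\|^2-\|z_i\|^2$. Substitute this into
\[
\ip AY=\|u\|^2\sum_i\sigma_ih_i+2\sum_ih_i\ip{z_i}u+\sum_{i,j}A_{ij}\ip{z_i}{z_j}.
\]
Using $\sum_i\sigma_i\|z_i\|^2=0$ and $\sum_{i,j}\bar A_{ij}\ip{z_i}{z_j}=0$, we obtain, with $W=A-\bar A$,
\begin{equation}\label{eq:identity}
\ip A{Y-X^\star}=\sum_{i,j}W_{ij}\ip{z_i}{z_j}-\sum_ig_i\|z_i\|^2.
\end{equation}
Put $Z=\sum_{i\in B}\|z_i\|^2$ and $Z'=\sum_{i\notin B}\|z_i\|^2$. By (G2), the principal submatrix of $W$ on $B$ has norm at most $K+O(|B|L/n)\le K+1$. The first sum in \eqref{eq:identity} is therefore at most
\[
(K+1)Z+2\|W\|\sqrt{ZZ'}+\|W\|Z'\le\Big(K+1+\frac{2\|W\|^2}{\delta L}\Big)Z+\Big(\frac{\delta L}2+\|W\|\Big)Z'.
\]
By (G1), this is at most $(\kappa-1)Z+(\delta L-1)Z'$ for a constant $\kappa$. Since $g_i>\delta L$ outside $B$, we conclude that
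\[
\ip A{Y-X^\star}+Z+Z'\le\sum_{i\in B}(\kappa-g_i)\|z_i\|^2.
\]
The lemma follows because $Z+Z'=\err(Y)$ and $\|z_i\|\le2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:decay}]
Let $U=\{i:y_i>n^{-\gamma}\}$, so that $|U|\le n^{1-\gamma}$. Let $x$ and $A_U$ be obtained from $y$ and $A$ by zeroing all entries with an index outside $U$. By (G1),
\[
\|A_U\|\le\|A-\bar A\|+O(|U|L/n)=O(\sqrt L).
\]
Choose $\rho=\kappa_2/\sqrt L$, with the constant $\kappa_2$ large enough that $\frac{12}{\delta L}\|A_U\|\le\rho/2$. By \eqref{eq:recursion} and the degree bound,
\[
x_i\le\frac{12}{\delta L}(A_Ux)_i+O(n^{-\gamma})+2\cdot\mathbf 1\{i\in M\}\qquad\text{for all }i.
\]

Fix a vertex $o$. Let $w_i=\rho^{\dist(o,i)}$, with $w_i=0$ outside the component of $o$. Adjacent vertices satisfy $w_i\le w_l/\rho$. Multiply the last display by $w_i$ and take Euclidean norms. With products of vectors taken entrywise,
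\[
\|wx\|\le\tfrac12\|wx\|+O(n^{-\gamma})\|w\|+2\|w\mathbf 1_M\|.
\]
Since $w_o=1$, it follows that $y_o\le O(n^{-\gamma})\|w\|+4\|w\mathbf 1_M\|$.

At most $O(L)^k$ vertices are at distance $k$ from $o$. With $k_1=\lceil2L/\log L\rceil$, this gives
\[
\|w\|^2\le\sum_{k\le k_1}O(1)^k+n\rho^{2k_1}=n^{o(1)}.
\]
By (G2), the vertices of $M$ within distance $R$ of $o$ contribute at most $K\rho^{2\dist(o,M)}$ to $\|w\mathbf 1_M\|^2$. Map every other vertex of $M$ in the component of $o$ to a vertex $R$ steps closer to $o$ along a shortest path. By (G2), this map is at most $K$-to-one. So these vertices contribute at most $K\rho^{2R}\|w\|^2$. As $\rho^R=n^{-\Sym/16+o(1)}$ and $\gamma\le\Sym/4$, we obtain
\[
a_k\le4\sqrt K\rho^k+n^{-\gamma/4+o(1)}\qquad\text{for all }k.
\]
In particular, $a_R\le n^{-\gamma/5}$ and $a_6=O(L^{-3})$.

Now let $1\le k\le5$ and $\dist(i,M)\ge k$. Consider a neighbor $l$ of $i$ with $\dist(l,M)\le k$. A shortest path from $l$ to $M$ avoids $i$. It therefore extends to a path from $i$ to $M$ of length at most $6$, with first step $l$. In a graph with at most one cycle, two vertices are joined by at most two paths. By (G2) and (G4), there are thus at most $2K$ such neighbors, and each has $y_l\le a_{k-1}$. Hence \eqref{eq:recursion} gives
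\[
a_k\le n^{-\gamma}+O(a_{k-1}/L)+O(a_{k+1}).
\]
Start from $a_6=O(L^{-3})$ and proceed downward, absorbing the term $O(a_k/L)$ into the left side at each step. This yields $a_k=O(a_{k-1}/L)+O(L^{-3})$ for $k=5,\dots,1$. Since $a_0\le2$, we get $a_k=O(L^{-k})$ for $k\le3$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Theorem \ref{thm:structure} shows that the misplaced vertices are caused by the objective $\ip AY$. No permutation-invariant family of valid constraints removes them. Our results do not concern SDPs with other objectives or encodings, so they do not decide \cite[Conjecture 1]{GP}. They also do not exclude a refinement step that reads $G$ again, as in \cite{AS,GFL}. We make no claim about rounding when $\alpha_1+\alpha_2\le2\beta$.

Some tolerance is necessary in Theorem \ref{thm:main}(b), and its polynomial scale is the right one for the class of solvers considered. Indeed, a point on the central path of sym-SDP stores the whole graph in its low-order digits.

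\begin{proposition}\label{prop:central}
The maximizer $\hat Y$ of $\ip AY+\frac1n\log\det(Y+\mathbf J/n)$ over $\cE$ defines a solver. Whp, for every $Y\in\cE$ with $\|Y-\hat Y\|_\infty\le n^{-3}$ and all $i\ne j$, the entry $A_{ij}$ is the integer nearest to $-\frac1n[(Y+\mathbf J/n)^{-1}]_{ij}$. Consequently, if $\IT>1$, some rounding $\cR$ has $\loss_{n^{-3}}(\cR)=0$ whp for this solver.
\end{proposition}

\begin{proof}
The maximizer is unique and positive definite on $\mathbf 1^\perp$. The determinant is invariant under relabeling, so no transposition increases $\ip A{\hat Y}$. The Lagrange conditions give a diagonal $D$ with $P(D-A)P=\hat Y^+/n$, where $\hat Y^+$ is the pseudoinverse. Pairing this identity with $X^\star$ and with $\hat Y$ gives
\[
\ip A{X^\star}\le\tr D=\ip A{\hat Y}+(n-1)/n.
\]
Thus $\hat Y$ is a swap optimum, and by uniqueness it defines a solver.

Assume that all degrees are $O(L)$. Then $\tr D=O(nL)$. As before, nonnegativity of the diagonal of $P(D-A)P$ gives $D_i\ge-1$. So some $D_i$ is $O(L)$. Since $P(D-A)\hat Y=P/n$, all rows of $(D-A)\hat Y-P/n$ are equal. The largest absolute entry of row $i$ is $|D_i|+O(L)$, so every $D_i$ is $O(L)$. Therefore
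\[
\tfrac1n(\hat Y+\mathbf J/n)^{-1}=P(D-A)P+\mathbf J/n^2
\]
has norm $O(L)$ and off-diagonal entries $-A_{ij}+O(L/n)$. As $\|Y-\hat Y\|\le n^{-2}$, the resolvent identity shows that replacing $\hat Y$ by $Y$ changes this matrix by $O(L^2/n)$ in norm. A rounding can thus reconstruct $G$ and apply an estimator that achieves the IT threshold.
\end{proof}

For the exact optimizer of sym-SDP, Theorem \ref{thm:main} leaves room only for roundings that are both nonlinear and sensitive to perturbations of size $n^{-c}$. Proposition \ref{prop:central} suggests that such a rounding may exist, but its proof requires full rank on $\mathbf 1^\perp$. We have not proved the following.

\begin{conjecture}
If $0<\Sym<1<\IT$, then some map recovers $\pm\sigma^\star$ whp from an optimal solution of \eqref{eq:sdp} given to infinite precision.
\end{conjecture}

\end{document}
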